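# A Simple Proof of Neural Collapse in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li, Zou and Liu (2026) proved a neural collapse (NC) theorem for multi-task classification with unconstrained features. At every global minimizer, the classifiers of the tasks are mutually orthogonal Simplex Equiangular Tight Frames (ETFs), and each feature is a multiple of the sum of the classifier vectors of its labels. We prove this theorem, under the same hypotheses, from one identity: the training objective equals a label-smoothed cross-entropy plus three squared norms. The four terms can be minimized simultaneously, and doing so gives the Gram matrix of all the classifiers at once. Apart from the nonnegativity of squares, the only inequality used is that of Gibbs. The argument describes the set of minimizers exactly, and it also covers the multi-source setting, unequal task weights and unequal numbers of classes.

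## 1 INTRODUCTION

Papyan et al. (2020) observed that the last layer of a classification network takes a rigid form when training continues past zero error. They called this *Neural Collapse* and described it by four properties:

**(NC1)** Features of one class coincide.

**(NC2)** The centered class means form a Simplex ETF (Definition 3).

**(NC3)** The classifier vectors are proportional to the centered class means.

**(NC4)** The classifier predicts the class with the nearest mean.

Wang et al. (2026) extended this picture to multi-task learning (MTL). Their main result, Theorem 3.1, concerns Single-Source Multi-Task Classification (SSMTC), in which several linear classifiers read one shared feature. Their Theorem 3.2 concerns Multi-Source Multi-Task Classification (MSMTC), in which every task has its own samples. We reprove both results and keep their numbering.

**Related Work on Proofs of NC**. Existing proofs for cross-entropy mainly follow two routes. The first bounds the objective by a chain of inequalities and then analyzes their equality cases (Lu & Steinerberger, 2020; Fang et al., 2021; Zhu et al., 2021; Zhou et al., 2022). The proof of Wang et al. (2026), the only one we know for the multi-task theorem, is of this kind. The second route solves a convex nuclear-norm problem for the logits and recovers the factors by a singular value decomposition (Thrampoulidis et al., 2022; Hong & Ling, 2023; Guo et al., 2025). Appendix C compares our proof with both routes and credits what it takes from them.

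**Contributions**.

- **An Identity for the Objective**. For one level of label smoothing, computed in advance from the regularization coefficients, the SSMTC objective is the smoothed cross-entropy plus three squares (Eq. (6)).

- **Global Optimality of SSMTC-NC and MSMTC-NC**. Both theorems follow by minimizing the terms separately. The proof uses no preliminary centering, critical-point analysis, auxiliary scalar optimization or convex relaxation.

- **Insights on the Hypotheses**. The bound on the regularization says that the smoothing level is below one. The bound on the dimension says that the required Gram matrix can be realized.

## 2 PROBLEM FORMULATION

### 2.1 SINGLE-SOURCE AND MULTI-SOURCE MULTI-TASK CLASSIFICATION

There are $T$ tasks. Task $t$ has $K_t\ge2$ classes, a weight $c^t>0$, and a classifier $h\mapsto W^th+b^t$ with $W^t\in\mathbb R^{K_t\times d}$ and $b^t\in\mathbb R^{K_t}$. We write $w_k^t\in\mathbb R^d$ for row $k$ of $W^t$.

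In SSMTC there are $N$ samples, and sample $i$ has a label $y_i^t\in[K_t]$ for every task. The data are *balanced* if all tuples in $[K_1]\times\dots\times[K_T]$ occur equally often. In MSMTC task $t$ has its own $N_t$ samples. The data are *balanced* if every class of task $t$ has $n_t=N_t/K_t$ of them.

### 2.2 TRAINING OBJECTIVE FUNCTION UNDER UFM

**Cross-entropy Loss**. For a logit vector $z$ and a probability vector $q$, let

$$\mathcal L_{CE}(z,q)=\log\sum_k \exp(z_k)-\langle q,z\rangle .$$

A hard label $y$ corresponds to the standard basis vector $q=e_y$.

**Unconstrained Feature Model (UFM)**. In this model the features are optimization variables (Mixon et al., 2020; Fang et al., 2021). Fix $\lambda_H,\lambda_W,\lambda_b>0$. All norms and inner products are Euclidean or Frobenius.

**Definition 1** (SSMTC objective). *Minimize, over the classifiers and $H=[h_1,\dots,h_N]\in\mathbb R^{d\times N}$,*

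$$g=\sum_{t=1}^Tc^t\Big(\sum_{i=1}^N\mathcal L_{CE}(W^th_i+b^t,e_{y_i^t})+\lambda_W\|W^t\|^2+\lambda_b\|b^t\|^2\Big)+\lambda_H\|H\|^2. \tag{1}$$

**Definition 2** (MSMTC objective). *Minimize, over the classifiers and $H^t=[h_1^t,\dots,h_{N_t}^t]\in\mathbb R^{d\times N_t}$,*

$$\sum_{t=1}^Tc^t\Big(\sum_{i=1}^{N_t}\mathcal L_{CE}(W^th_i^t+b^t,e_{y_i^t})+\lambda_W\|W^t\|^2+\lambda_b\|b^t\|^2+\lambda_H\|H^t\|^2\Big). \tag{2}$$

These are Problems (3) and (4) of Wang et al. (2026). The loss is summed over samples, as in their Eqs. (9) and (18).

## 3 MAIN RESULTS

### 3.1 SSMTC-NC

As in the original theorem, let $K_t=K$ and $c^t=1$ for all $t$. Appendix B.2 removes both restrictions. Let $\mu^{k_1,\dots,k_T}$ be the mean feature of the samples labeled $(k_1,\dots,k_T)$, and let $\mu_G$ be the mean of all features. Put $\tilde w_k^t=w_k^t/\|w_k^t\|$ and $\tilde h_i=(h_i-\mu_G)/\|h_i-\mu_G\|$.

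Stack the classifiers into $W\in\mathbb R^{TK\times d}$ and $b\in\mathbb R^{TK}$. Let $\Pi=I_K-\frac1K\mathbf 1\mathbf 1^{\mathsf T}$, and let $P=\operatorname{diag}(\Pi,\dots,\Pi)$ have $T$ blocks. Thus $P$ is an orthogonal projection of rank $T(K-1)$. The centered labels are $\bar y_i^t=\Pi e_{y_i^t}$, and column $i$ of $Y\in\mathbb R^{TK\times N}$ stacks $\bar y_i^1,\dots,\bar y_i^T$. Finally, set

$$\varepsilon=\sqrt{\frac{4K\lambda_H\lambda_W}{N}},\qquad \gamma=\frac{\varepsilon}{2\lambda_H},\qquad a=\log\Big(1+\frac{K(1-\varepsilon)}{\varepsilon}\Big). \tag{3}$$

**Theorem 3.1.** *Let the data be balanced, $d\ge T(K-1)$ and $\lambda_H\lambda_W<\frac N{4K}$. Then Problem (1) attains its minimum, and its global minimizers are exactly the solutions of*

$$b=0,\qquad H=\gamma W^{\mathsf T}Y,\qquad WW^{\mathsf T}=\frac a\gamma P. \tag{4}$$

*Every global minimizer has the following properties.*

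1. *(Variability collapse.) $h_i=\mu^{y_i^1,\dots,y_i^T}$ for all $i$.*

2. *(Simplex ETFs.) $\|w_k^t\|=\|w_{k'}^t\|>0$ and $\langle\tilde w_k^t,\tilde w_{k'}^t\rangle=\frac K{K-1}\delta_{k,k'}-\frac1{K-1}$ for all $t,k,k'$.*

3. *(Orthogonality.) $\langle\tilde w_k^t,\tilde w_{k'}^{t'}\rangle=0$ for all $k,k'$ and $t\ne t'$.*

4. *(Sum of classifiers.) $\tilde h_i=\sum_tw^t_{y_i^t}\big/\big\|\sum_tw^t_{y_i^t}\big\|$ for all $i$.*

5. *(Nearest class center.) For every $h\in\mathbb R^d$, as sets of label tuples,*
$$\prod_{t=1}^T\operatorname*{argmax}_{k}\big(\langle w_k^t,h\rangle+b_k^t\big)=\operatorname*{argmin}_{k_1,\dots,k_T}\|h-\mu^{k_1,\dots,k_T}\|.$$

Properties 1–5 are the conclusion of Wang et al. (2026). The exact description (4) comes out of the proof, which is in Appendix B.1.

### 3.2 MSMTC-NC

Let $\mu_k^t$ be the mean feature of class $k$ in task $t$, and put $\tilde\mu_k^t=(\mu_k^t-\mu_G)/\|\mu_k^t-\mu_G\|$.

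**Theorem 3.2.** *Let the data be balanced, $d\ge\max_tK_t-1$ and $\lambda_H\lambda_W<\min_t n_t/4$. Then every global minimizer of Problem (2) satisfies, for each task $t$:*

1. *$h_i^t=\mu^t_{y_i^t}$ for all $i$.*

2. *$\|w_k^t\|=\|w_{k'}^t\|>0$ and $\langle\tilde w_k^t,\tilde w_{k'}^t\rangle=\frac{K_t}{K_t-1}\delta_{k,k'}-\frac1{K_t-1}$ for all $k,k'$.*

3. *$\tilde\mu_k^t=\tilde w_k^t$ for all $k$.*

4. *$\operatorname{argmax}_k(\langle w_k^t,h\rangle+b_k^t)=\operatorname{argmin}_k\|h-\mu_k^t\|$ for all $h\in\mathbb R^d$.*

Appendix B.3 deduces this from the case $T=1$ of Theorem 3.1.

## 4 INSIGHTS FROM THE PROOF

**Weight Decay as Label Smoothing**. Smoothing the labels by $\varepsilon$ changes the loss by the bilinear term $\varepsilon\langle W^{\mathsf T}Y,H\rangle$. Absorbing this term into a square in $H$ costs $\frac{\varepsilon^2N}{4K\lambda_H}\|PW\|^2$. The value of $\varepsilon$ in (3) is the one for which the weight decay on $PW$ pays this cost exactly. At a minimizer, the softmax outputs are the smoothed labels.

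**The Source of Orthogonality**. Balance enters only through Eq. (5), which involves at most two tasks at a time. Hence (4) still describes the minimizers if only the single tasks and the pairs of tasks are balanced. The Gram matrix $WW^{\mathsf T}$ is then a multiple of the label covariance $YY^{\mathsf T}/N$, whose off-diagonal blocks vanish.

## 5 CONCLUSION

Neural collapse in balanced multi-task learning follows from smoothing the labels and completing one square. The resulting identity gives the ETF structure, the orthogonality between tasks and the additive form of the features together.

## REFERENCES

A. Beck, Y. Bar Sinai, and N. Levi. The implicit bias of logit regularization. arXiv:2602.12039, 2026.

C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.

L. Guo, G. Andriopoulos, Z. Zhao, Z. Dong, S. Ling, and K. Ross. Cross entropy versus label smoothing: A neural collapse perspective. *TMLR*, 2025.

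W. Hong and S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.

P. Li, X. Li, Y. Wang, and Q. Qu. Neural collapse in multi-label learning with pick-all-label loss. *ICML*, 2024.

J. Lu and S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.

D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.

C. Szegedy, V. Vanhoucke, S. Ioffe, J. Shlens, and Z. Wojna. Rethinking the Inception architecture for computer vision. *CVPR*, 2016.

C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. *NeurIPS*, 2022.

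Y. Wang, B. Li, X. Zou, and W. Liu. Neural collapse in multi-task learning. *ICLR*, 2026.

J. Zhou, C. You, X. Li, K. Liu, S. Liu, Q. Qu, and Z. Zhu. Are all losses created equal: A neural collapse perspective. *NeurIPS*, 2022.

Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

# Appendix

APPENDIX ORGANIZATION

Appendix A defines a Simplex ETF and proves Gibbs' inequality. Appendix B contains the proofs, which rely on no cited result. Appendix C discusses earlier work.

## A BASIC DEFINITION AND LEMMA

**Definition 3** (Simplex ETF). *A family of $K$ vectors is a Simplex ETF, up to scale, if its Gram matrix is a positive multiple of $I_K-\frac1K\mathbf 1\mathbf 1^{\mathsf T}$.*

**Lemma A.1** (Gibbs' inequality). *If $q=\operatorname{softmax}(u)$, then $\mathcal L_{CE}(z,q)\ge\mathcal L_{CE}(u,q)$ for all $z$, with equality exactly when $z-u$ is a multiple of $\mathbf 1$.*

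*Proof.* With $v=z-u$, the difference of the two sides is $\log\sum_kq_k\exp(v_k)-\sum_kq_kv_k$. All $q_k$ are positive, so the claim is the strict concavity of the logarithm. $\square$

## B THEORETICAL PROOFS

### B.1 PROOF OF THEOREM 3.1

**Step 1: The labels.** By balance, $\sum_ie_{y_i^t}=\frac NK\mathbf 1$, and $\sum_ie_{y_i^t}e_{y_i^s}^{\mathsf T}$ equals $\frac NKI_K$ if $s=t$ and $\frac N{K^2}\mathbf 1\mathbf 1^{\mathsf T}$ otherwise. Since $\Pi^2=\Pi$ and $\Pi\mathbf 1=0$,

$$PY=Y,\qquad Y\mathbf 1=0,\qquad YY^{\mathsf T}=\tfrac NKP. \tag{5}$$

The hypothesis $\lambda_H\lambda_W<\frac N{4K}$ says that $\varepsilon<1$, so $a>0$. Define the smoothed labels

$$q_i^t=e_{y_i^t}-\varepsilon\bar y_i^t=(1-\varepsilon)e_{y_i^t}+\tfrac\varepsilon K\mathbf 1 .$$

Entry $y_i^t$ of this probability vector is $\exp(a)$ times each other entry. Hence $q_i^t=\operatorname{softmax}(a\bar y_i^t)$.

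**Step 2: The identity.** Write $z_i^t=W^th_i+b^t$. By the definition of the loss,

$$\mathcal L_{CE}(z_i^t,e_{y_i^t})=\mathcal L_{CE}(z_i^t,q_i^t)-\varepsilon\langle\bar y_i^t,z_i^t\rangle .$$

Since $Y\mathbf 1=0$, we have $\sum_{t,i}\langle\bar y_i^t,z_i^t\rangle=\langle Y,WH+b\mathbf 1^{\mathsf T}\rangle=\langle W^{\mathsf T}Y,H\rangle$. Completing the square gives

$$\lambda_H\|H\|^2-\varepsilon\langle W^{\mathsf T}Y,H\rangle=\lambda_H\|H-\gamma W^{\mathsf T}Y\|^2-\lambda_W\|PW\|^2,$$

because $\lambda_H\gamma^2\|W^{\mathsf T}Y\|^2=\frac{\varepsilon^2N}{4K\lambda_H}\|PW\|^2=\lambda_W\|PW\|^2$ by (5) and (3). Also $\|W\|^2-\|PW\|^2=\|W-PW\|^2$. Therefore, for all $W,H,b$,

$$\boxed{\,g=\sum_{t,i}\mathcal L_{CE}(z_i^t,q_i^t)+\lambda_H\|H-\gamma W^{\mathsf T}Y\|^2+\lambda_W\|W-PW\|^2+\lambda_b\|b\|^2.\,} \tag{6}$$

**Step 3: The minimizers.** By (6) and Lemma A.1, $g$ is at least the constant $g_*=\sum_{t,i}\mathcal L_{CE}(a\bar y_i^t,q_i^t)$. Equality holds exactly when the three squares vanish and every $z_i^t-a\bar y_i^t$ is a multiple of $\mathbf 1$. When $b=0$ and $W=PW$, the entries of that vector sum to zero, so the multiple is zero. Thus $g=g_*$ if and only if

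$$b=0,\qquad H=\gamma W^{\mathsf T}Y,\qquad W=PW,\qquad WH=aY. \tag{7}$$

These conditions are equivalent to (4). Indeed, (7) gives $\gamma WW^{\mathsf T}Y=aY$. Multiplying on the right by $\frac KNY^{\mathsf T}$ and using $W^{\mathsf T}P=W^{\mathsf T}$ gives $\gamma WW^{\mathsf T}=aP$. Conversely, (4) gives $(I-P)WW^{\mathsf T}(I-P)=0$, so $W=PW$, and it gives $WH=aPY=aY$.

Since $d\ge\operatorname{rank}P$, system (4) has a solution: take as columns of $W$ an orthonormal basis of the range of $P$, scaled by $\sqrt{a/\gamma}$ and padded with zero columns. So $g_*$ is the minimum, and (4) describes all minimizers.

**Step 4: The five properties.** Entrywise, $WW^{\mathsf T}=\frac a\gamma P$ reads

$$\langle w_k^t,w_{k'}^{t'}\rangle=\tfrac a\gamma\,\delta_{t,t'}\big(\delta_{k,k'}-\tfrac1K\big),$$

which gives properties 2 and 3. Since $\Pi W^t=W^t$, column $i$ of $H=\gamma W^{\mathsf T}Y$ reads

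$$h_i=\gamma\sum_tw^t_{y_i^t}.$$

This depends only on the label tuple, which is property 1. By orthogonality, every mean $\mu^{k_1,\dots,k_T}=\gamma\sum_tw_{k_t}^t$ has the same squared norm $r=a\gamma T(1-\frac1K)>0$. Moreover $\mu_G=\frac\gamma NW^{\mathsf T}Y\mathbf 1=0$, so property 4 follows. Finally,

$$\|h-\mu^{k_1,\dots,k_T}\|^2=\|h\|^2+r-2\gamma\sum_t\langle w_{k_t}^t,h\rangle .$$

A tuple minimizes this exactly when each $k_t$ maximizes $\langle w_{k_t}^t,h\rangle$. As $b=0$, this is property 5. $\square$

### B.2 GENERAL SSMTC-NC

The same steps prove the extension in Appendix B.2 of Wang et al. (2026). Allow arbitrary $K_t$ and $c^t$. Let the data be balanced, $d\ge\sum_t(K_t-1)$ and $\lambda_H\lambda_W<\min_t\frac{Nc^t}{4K_t}$. Write $\Pi_t$ for the centering matrix of size $K_t$ and $Y^t$ for the matrix of centered labels of task $t$. Set

$$\varepsilon_t=\sqrt{\frac{4K_t\lambda_H\lambda_W}{Nc^t}},\qquad\gamma_t=\frac{c^t\varepsilon_t}{2\lambda_H}=\sqrt{\frac{c^tK_t\lambda_W}{N\lambda_H}},\qquad a_t=\log\Big(1+\frac{K_t(1-\varepsilon_t)}{\varepsilon_t}\Big).$$

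Step 1 gives $Y^t\mathbf 1=0$, $Y^t(Y^s)^{\mathsf T}=0$ for $s\neq t$, and $Y^t(Y^t)^{\mathsf T}=\frac N{K_t}\Pi_t$. It also gives $q_i^t:=e_{y_i^t}-\varepsilon_t\bar y_i^t=\operatorname{softmax}(a_t\bar y_i^t)$ with $a_t>0$. The matrix $M=\sum_t\gamma_t(W^t)^{\mathsf T}Y^t$ therefore satisfies $\lambda_H\|M\|^2=\lambda_W\sum_tc^t\|\Pi_tW^t\|^2$, and Step 2 becomes

$$g=\lambda_H\|H-M\|^2+\sum_tc^t\Big(\sum_i\mathcal L_{CE}(z_i^t,q_i^t)+\lambda_W\|W^t-\Pi_tW^t\|^2+\lambda_b\|b^t\|^2\Big).$$

All terms are minimal exactly when $b=0$, $H=M$, $W^t=\Pi_tW^t$ and $W^tH=a_tY^t$ for all $t$. Multiply the last equation on the right by each $(Y^s)^{\mathsf T}$. As in Step 3, the conditions are equivalent to

$$b=0,\qquad H=M,\qquad WW^{\mathsf T}=\operatorname{diag}\Big(\frac{a_1}{\gamma_1}\Pi_1,\dots,\frac{a_T}{\gamma_T}\Pi_T\Big).$$

The last matrix is positive semidefinite of rank $\sum_t(K_t-1)\le d$. So this system has solutions, and they are the global minimizers.

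Properties 2 (with $K_t$) and 3 are again the entries of the Gram matrix. The features $h_i=\sum_t\gamma_tw^t_{y_i^t}$ have mean zero and a common positive norm. This gives property 1, and property 4 with the weighted sum $\sum_t\sqrt{c^tK_t}\,w^t_{y_i^t}$. Property 5 follows as in Step 4 because every $\gamma_t$ is positive. $\square$

### B.3 PROOF OF THEOREM 3.2

The $T$ summands of (2) have disjoint variables and positive weights, so a global minimizer minimizes each of them. Up to the factor $c^t$, summand $t$ is Problem (1) with one task of weight one, $K=K_t$ and $N=K_tn_t$. For it, the hypotheses of Theorem 3.1 read $d\ge K_t-1$ and $\lambda_H\lambda_W<n_t/4$. By Step 4, the features of each task have mean zero, so $\mu_G=0$. The four claims are now properties 1, 2, 4 and 5 of Theorem 3.1. $\square$

## C DISCUSSION ABOUT THE RELATED WORK

**Comparison with earlier proofs**.

- **The Multi-Task Proof**. Wang et al. (2026) first show that minimizers are centered. They then apply Jensen's inequality four times (over wrong classes, samples, classes and tasks), apply Young's inequality, and minimize a scalar function. The geometry is extracted by combining the equality conditions of all these steps. Eq. (6) replaces this chain, and one matrix multiplication replaces the extraction. Step 3 also verifies that the bound is attained, which their proof leaves implicit.

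- **Single-Task Inequality Proofs**. These are closest to ours. Lemma A.1 with a smoothed label is equivalent to the affine lower bound on cross-entropy used by Fang et al. (2021) and Zhu et al. (2021). There the slope is a free parameter, tuned after further estimates. With weight decay, Zhu et al. also use a relation between $W$ and $H$ at critical points and reduce to a function of $\|W\|$. Our contribution is to fix the slope at the start by (3), so that everything left over is an exact sum of squares. This removes those steps even for $T=1$, and additional tasks require no further inequality.

- **Convex Relaxation**. This route needs the variational formula for the nuclear norm (see Recht et al., 2010), a solution of the convex problem, its uniqueness, and a description of its optimal factorizations. In that language, $\varepsilon Y$ is the dual certificate and our completed square is an elementary form of the duality bound. Writing the square in the original variables makes those four steps unnecessary.

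**Other ingredients from earlier work**. For one task, $Y$ is the simplex-encoded label matrix of Thrampoulidis et al. (2022). After a change of normalization, the logit scale $a$ is the one found by Hong & Ling (2023, Theorem 3.1(c)). Guo et al. (2025) also give closed-form single-task minimizers. Label smoothing is due to Szegedy et al. (2016), and viewing it as cross-entropy plus a penalty on the logits is standard (see, e.g., Beck et al., 2026). Features that are sums of classifier vectors appeared earlier in the multi-label model of Li et al. (2024).
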